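\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Hi}{\mathcal{H}_\infty}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\w}{\omega}
\newcommand{\sn}[1]{\interleave #1\interleave_\infty}

\title{A short proof of the strong H-infinity norm theorem
for delay differential algebraic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear delay differential algebraic equations of index at most one
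that are strongly exponentially stable. Gumussoy and Michiels showed that the
strong H-infinity norm of such a system is the larger of its H-infinity norm and
the strong H-infinity norm of its asymptotic transfer function, and that it is
continuous in the delays. We give a simpler proof under the same assumptions.
One explicit perturbation of the delays gives the lower bound. One uniform limit
gives both the upper bound and the continuity. Kronecker's theorem, commensurate
approximations, Hamiltonian level sets and the distinction between two cases are
no longer needed. We also prove the one fact about strong stability on which the
argument relies.
\end{abstract}

\section{Introduction}

In robust control, performance is commonly measured by the $\Hi$ norm of a
closed-loop transfer function. When the loop contains time-delays, it can be
modeled by a delay differential algebraic equation (DDAE)
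\begin{equation}\label{system}
\left\{\begin{array}{l}
E\dot x(t)=A_0x(t)+\sum_{i=1}^m A_ix(t-\tau_i)+Bw(t),\\
z(t)=Cx(t),
\end{array}\right.
\end{equation}
with $x(t)\in\R^n$, real matrices and positive delays. If $E$ is singular, an
arbitrarily small change of the delays can make the $\Hi$ norm jump. Gumussoy
and Michiels \cite{GM} therefore introduced the \emph{strong} $\Hi$ norm, by
analogy with strong stability \cite{HVL}. Their main theorem
\cite[Theorem~4.5]{GM} gives a formula for this norm and asserts its continuity
in the delays, for strongly exponentially stable systems of index at most one.
Later work, such as \cite{AM}, quotes this theorem and builds on it.

The only earlier proof known to us is the one in \cite{GM}, which also appears
in \cite{GM2}. It evaluates the strong norm of the asymptotic transfer function
by Kronecker's theorem, using rationally independent delays. It then passes to
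commensurate delays, so that a peak can be moved to high frequencies by
periodicity. For the upper bound and the continuity, it identifies the level
crossings of the singular values with zeros of a Hamiltonian determinant, and
studies these zeros under delay perturbations. Two cases are treated, depending
on which term of the formula is larger.

In this article we replace these steps by two observations. First, at frequency
$\w$ the phases $\w\tau_i$ can be given any values modulo $2\pi$,
\emph{exactly}, by changing each delay by less than $2\pi/\w$. This gives the
lower bound. Second, the right-hand side of the formula is a uniform limit of
continuous functions of the delays. It is therefore a continuous majorant of the
$\Hi$ norm, and any such majorant also bounds the strong norm.

The ingredients have precedents. The use of the phases as free variables, and
the continuity of the peak gain over a bounded frequency range, are in
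\cite{GM}. That a small delay can cause a large phase shift at high frequency is
the classical reason for destabilization by small delays, see, e.g.,
\cite{LRW}. The scaling in Section~\ref{sec:prelim} is a form of the usual
division of the differential equations by the Laplace variable. Our contribution
is the shorter route from these ingredients to the theorem.

Section~\ref{sec:ex} shows the first observation on an example.
Section~\ref{sec:prelim} states the assumptions and describes the high frequency
behavior. The theorem is proved in Section~\ref{sec:main}, and
Section~\ref{sec:conc} sums up. Both the original proof and ours need an
invertibility property that follows from strong stability. It is known, but we
derive it from the definition in Appendix~\ref{sec:app}.

\subsection*{Notations}
\begin{tabular}{ll}
$j$ & imaginary unit\\
$\R_0^+$ & strictly positive real numbers\\
$\Re(u),\ \Im(u)$ & real and imaginary part of $u$\\
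$\sigma_1(\cdot)$ & largest singular value (spectral norm)\\
$\vec\tau$ & the vector $(\tau_1,\ldots,\tau_m)$, and likewise
$\vec r$, $\vec\theta$\\
$\mathcal{B}(\vec\tau,\epsilon)$ & open ball in $\R^m$ with center $\vec\tau$
and radius $\epsilon$
\end{tabular}

\section{A motivating example}\label{sec:ex}

\begin{example}
In \cite[Example~4.1]{GM} the transfer function
\[
T(\lambda,\vec\tau)=\frac{\lambda+2.1}
{(\lambda+0.1)(1-0.25e^{-\lambda\tau_1}+0.5e^{-\lambda\tau_2})+1}
\]
is reported to have an $\Hi$ norm of about $2.6$ at $\vec\tau=(1,2)$. Take the
frequency $\w_k=2\pi k$ and the delays $\vec r_k=(1,\,2+\frac1{2k})$, with $k$ a
positive integer. The two exponentials are then exactly $1$ and $-1$, so
\[
T(j\w_k,\vec r_k)=4\,\frac{j\w_k+2.1}{j\w_k+4.1}\longrightarrow 4,
\qquad \vec r_k\longrightarrow(1,2).
\]
Gains approaching $4$ are thus found by fixing the frequency first and adapting
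the delays to it.
\end{example}

\section{Preliminaries}\label{sec:prelim}

\subsection*{Assumptions}

Choose real matrices $U$ and $V$ whose columns are bases of $\ker E^T$ and
$\ker E$, so that $U^TE=0$ and $EV=0$. If $E$ is invertible, then $U$ and $V$
have no columns, products through them are zero, and the $0\times0$ matrix
counts as nonsingular.

System (\ref{system}) with delays $\vec r$ is \emph{exponentially stable} if
there are $K,\alpha>0$ such that every solution with $w\equiv0$ satisfies
$\|x(t)\|\le Ke^{-\alpha t}\sup\|\phi\|$ for $t\geq 0$, where $\phi$ is its
initial function. It is \emph{strongly exponentially stable} at $\vec\tau$ if it
is exponentially stable for all $\vec r$ in some ball around $\vec\tau$. The
constants may depend on $\vec r$. We write $\cS\subseteq(\R_0^+)^m$ for the set
of all such $\vec\tau$, which is open by definition.

The following standing assumptions are Assumptions~3.1 and~3.2 of \cite{GM}.

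\begin{assumption}[index at most one]\label{as:index}
$\det(U^TA_0V)\neq0$.
\end{assumption}

\begin{assumption}[strong exponential stability]\label{as:stab}
$\vec\tau\in\cS$.
\end{assumption}

For $\vec\theta\in\C^m$ put
\[
A(\vec\theta):=A_0+\sum_{i=1}^mA_ie^{-j\theta_i}.
\]
If $\vec r\in\cS$ and $\alpha$ is a decay rate for these delays, then
\begin{equation}\label{strip}
\det\bigl(j\w E-A(\w\vec r)\bigr)\neq0
\quad\text{for all }\w\in\C\text{ with }|\Im(\w)|<\alpha .
\end{equation}
Indeed, for a null vector $v\ne0$ the real and imaginary parts of $e^{j\w t}v$
would be solutions, and they cannot both be $O(e^{-\alpha t})$.

\subsection*{Matching the phases}

Let $\vec\theta\in\R^m$. For $k=1,2,\ldots$, let $\vec\delta_k\in[0,2\pi)^m$ be
the componentwise remainder of $\vec\theta-k\vec\tau$ modulo $2\pi$. The delays
$\vec r_k:=\vec\tau+\vec\delta_k/k$ satisfy
\begin{equation}\label{match}
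A(k\vec r_k)=A(\vec\theta)\quad\text{for all }k,
\qquad \vec r_k\to\vec\tau .
\end{equation}
In particular, $\vec r_k\in\cS$ for large $k$.

\subsection*{Transfer functions}

Wherever the inverses exist, let
\[
\TT(\w,\vec\theta):=C\bigl(j\w E-A(\vec\theta)\bigr)^{-1}B,\qquad
\TT_a(\vec\theta):=-CV\bigl(U^TA(\vec\theta)V\bigr)^{-1}U^TB .
\]
On the imaginary axis, the \emph{transfer function} and the \emph{asymptotic
transfer function} of (\ref{system}) with delays $\vec r$ are
\[
T(j\w,\vec r)=\TT(\w,\w\vec r),\qquad T_a(j\w,\vec r)=\TT_a(\w\vec r).
\]

To compare them, set $M(s,\vec\theta):=E-(UU^T+sI)A(\vec\theta)$. Since
$U^TE=0$,
\begin{equation}\label{scale}
M\bigl(\tfrac1{j\w},\vec\theta\bigr)
=\bigl(UU^T+\tfrac1{j\w}I\bigr)\bigl(j\w E-A(\vec\theta)\bigr),
\qquad \w\in\C\setminus\{0\}.
\end{equation}
The ranges of $E$ and $U$ are orthogonal. Hence $M(0,\vec\theta)x=0$ if and only
if $Ex=0$ and $U^TA(\vec\theta)x=0$, that is, $x=Vy$ with
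$U^TA(\vec\theta)Vy=0$. So, for all $\vec\theta\in\C^m$,
\begin{equation}\label{kernel}
\det M(0,\vec\theta)=0\iff\det\bigl(U^TA(\vec\theta)V\bigr)=0 .
\end{equation}
By Lemma~\ref{lem:torus}, neither determinant vanishes for real $\vec\theta$.
Thus $\TT_a$ is defined and continuous on $\R^m$.

\begin{proposition}\label{prop:limit}
As $\w\to\pm\infty$, $\TT(\w,\vec\theta)\to\TT_a(\vec\theta)$ uniformly in
$\vec\theta\in\R^m$.
\end{proposition}

\begin{proof}
By periodicity we may take $\vec\theta\in[0,2\pi]^m$. By compactness, $M$ is
nonsingular on $\{|s|\le s_0\}\times[0,2\pi]^m$ for some $s_0>0$, and
\[
G(s,\vec\theta):=CM(s,\vec\theta)^{-1}(UU^T+sI)B
\]
is uniformly continuous there. For $|\w|\ge1/s_0$ both factors in (\ref{scale})
are therefore nonsingular, and
$G(\frac1{j\w},\vec\theta)=\TT(\w,\vec\theta)$. Finally,
$M(0,\vec\theta)V=-U\,(U^TA(\vec\theta)V)$ gives
$M(0,\vec\theta)^{-1}U=-V(U^TA(\vec\theta)V)^{-1}$, so
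$G(0,\vec\theta)=\TT_a(\vec\theta)$.
\end{proof}

\section{The strong H-infinity norm and its continuity}\label{sec:main}

We recall the definitions from \cite{GM}.

\begin{definition}\label{def:strong}
Let $H$ be $T$ or $T_a$. For $\vec r\in\cS$, its $\Hi$ norm is
$\|H(j\w,\vec r)\|_\infty:=\sup_{\w\in\R}\sigma_1(H(j\w,\vec r))$.
For $\vec\tau\in\cS$, its \emph{strong $\Hi$ norm} is
\[
\sn{H(j\w,\vec\tau)}:=\lim_{\epsilon\to0+}\
\sup_{\vec r\in\mathcal{B}(\vec\tau,\epsilon)}\|H(j\w,\vec r)\|_\infty .
\]
\end{definition}

Small balls around $\vec\tau$ lie in $\cS$, and the limit exists in $[0,\infty]$
by monotonicity. We can now prove the main theorem of \cite{GM}. The expression
(\ref{asym}), which is \cite[Proposition~4.3(1)]{GM}, is obtained along the way.

\begin{theorem}[Gumussoy and Michiels]\label{thm:main}
Under Assumptions~\ref{as:index} and~\ref{as:stab},
\begin{equation}\label{formula}
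\sn{T(j\w,\vec\tau)}
=\max\bigl(\|T(j\w,\vec\tau)\|_\infty,\ \sn{T_a(j\w,\vec\tau)}\bigr),
\end{equation}
where
\begin{equation}\label{asym}
\sn{T_a(j\w,\vec\tau)}
=\max_{\vec\theta\in[0,2\pi]^m}\sigma_1\bigl(\TT_a(\vec\theta)\bigr).
\end{equation}
Moreover, $\vec\tau\mapsto\sn{T(j\w,\vec\tau)}$ is finite and continuous at
every $\vec\tau\in(\R_0^+)^m$ that satisfies Assumption~\ref{as:stab}.
\end{theorem}

\begin{proof}
Let $\mu$ be the right-hand side of (\ref{asym}), and put
\[
F(\vec r):=\max\bigl(\|T(j\w,\vec r)\|_\infty,\ \mu\bigr),\qquad\vec r\in\cS .
\]

\emph{Lower bound.} Choose $\vec\theta$ with $\sigma_1(\TT_a(\vec\theta))=\mu$,
and take $\vec r_k\to\vec\tau$ as in (\ref{match}). By
Proposition~\ref{prop:limit},
\[
T_a(jk,\vec r_k)=\TT_a(\vec\theta),\qquad
T(jk,\vec r_k)=\TT(k,\vec\theta)\to\TT_a(\vec\theta).
\]
Hence both strong norms are at least $\mu$. This proves (\ref{asym}), because
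$\|T_a(j\w,\vec r)\|_\infty\le\mu$ for every $\vec r$. Since $\vec r=\vec\tau$
is allowed in Definition~\ref{def:strong}, it also proves
$\sn{T(j\w,\vec\tau)}\ge F(\vec\tau)$.

\emph{Continuity and upper bound.} By (\ref{strip}), $T(j\w,\vec r)$ is
continuous in $(\w,\vec r)\in\R\times\cS$, hence uniformly continuous on compact
subsets. So, for each $\Omega>0$,
\[
F_\Omega(\vec r):=
\max\Bigl(\max_{|\w|\le\Omega}\sigma_1\bigl(T(j\w,\vec r)\bigr),\ \mu\Bigr)
\]
is continuous on $\cS$. Given $\gamma>0$, Proposition~\ref{prop:limit} provides
an $\Omega$ such that $\sigma_1(T(j\w,\vec r))\le\mu+\gamma$ for all
$|\w|>\Omega$ and all $\vec r\in\cS$. Then
\[
F_\Omega\le F\le F_\Omega+\gamma\quad\text{on }\cS .
\]
Thus $F$ is finite and, as a uniform limit of continuous functions, continuous.
Consequently,
\[
\sn{T(j\w,\vec\tau)}\le\lim_{\epsilon\to0+}\
\sup_{\vec r\in\mathcal{B}(\vec\tau,\epsilon)}F(\vec r)=F(\vec\tau).
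\]
As $\vec\tau\in\cS$ was arbitrary, the strong norm of $T$ equals the continuous
function $F$ on $\cS$. With (\ref{asym}), this is the assertion.
\end{proof}

\begin{remark}
In \cite{GM} the domain in the continuity statement is written as $(\R_0^+)^m$,
with strong stability as a standing assumption and the norm defined for stable
systems only. Theorem~\ref{thm:main} makes this convention explicit. Stability
cannot simply be dropped. The system $\dot x(t)=-x(t-\tau)+w(t)$, $z=x$, is
exponentially stable for $0<\tau<\pi/2$, and
$|T(j,\tau)|=|j+e^{-j\tau}|^{-1}\to\infty$ as $\tau\to\pi/2$.
\end{remark}

\section{Conclusions}\label{sec:conc}

We proved the formula for the strong $\Hi$ norm, and its continuity in the
delays, for strongly exponentially stable DDAEs of index at most one. The proof
in \cite{GM} is simplified in three places.
\begin{enumerate}
\item The perturbation (\ref{match}) replaces both Kronecker's theorem and the
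approximation by commensurate delays
\cite[Proposition~4.3 and Lemma~A.3]{GM}.
\item The inequality $F_\Omega\le F\le F_\Omega+\gamma$ replaces the Hamiltonian
determinant, the study of its zeros \cite[Lemmas~A.2 and~A.3]{GM} and the
distinction between two cases.
\item The identity (\ref{scale}) gives the high frequency limit for all delays
at once. It replaces the block inversion and the separate uniformity argument
\cite[Proposition~3.3 and Lemma~A.1]{GM}.
\end{enumerate}
Level sets remain the basis of the numerical algorithm in \cite{GM}, but the
theorem does not depend on them.

\appendix
\section{A technical lemma}\label{sec:app}

The following lemma is a known consequence of the spectral radius criterion for
strong stability, see \cite{HVL} and \cite[Theorem~2.1]{PM}. In \cite{GM} the
corresponding bound on the inverse is taken from that theory without proof. We
give a direct proof by the classical method of translating along almost periods,
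cf.~\cite{AH}. It uses (\ref{strip})--(\ref{kernel}), which do not depend on the
lemma, and Hurwitz's theorem: a uniform limit of zero-free analytic functions on
an open disc is either zero-free or identically zero.

\begin{lemma}\label{lem:torus}
Under Assumptions~\ref{as:index} and~\ref{as:stab}, $U^TA(\vec\theta)V$ is
nonsingular for every $\vec\theta\in\R^m$.
\end{lemma}

\begin{proof}
By (\ref{match}) we can fix $\vec r\in\cS$ and $\w_0>0$ with
$A(\w_0\vec r)=A(\vec\theta)$. By (\ref{kernel}) we must show that the entire
function
\[
f(\w):=\det M(0,\w\vec r)
\]
does not vanish at $\w_0$. Since $A(-jt\vec r)\to A_0$ as $t\to+\infty$,
Assumption~\ref{as:index} and (\ref{kernel}) give $f(-jt)\ne0$ for large $t$.
Hence $f$ is not identically zero on any disc.

By the Bolzano--Weierstrass theorem there are integers $l_1<l_2<\cdots$ such
that $e^{-jl_kr_i}$ converges for each $i$. The integers $p_k:=l_{2k}-l_k\ge k$
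then satisfy $e^{-jp_kr_i}\to1$ for each $i$. Take $\alpha$ from (\ref{strip})
and consider, for $k>\alpha$, the functions
\[
f_k(\w):=\det M\Bigl(\frac1{j(\w+p_k)},\ (\w+p_k)\vec r\Bigr),
\qquad|\w-\w_0|<\alpha .
\]
On this disc $\Re(\w+p_k)>0$, and the $f_k$ are analytic and converge uniformly
to $f$. They have no zeros, by (\ref{scale}) at the frequency $\w+p_k$. Indeed,
the first factor there is nonsingular because $UU^T$ has real eigenvalues and
$1/(j(\w+p_k))$ is not real. The second factor is nonsingular by (\ref{strip}).
Hurwitz's theorem now gives $f(\w_0)\neq0$.
\end{proof}

\end{document}
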